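# Accuracy-free complexity bounds for sub-topical functions with interior minimizers over a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a sub-topical function on a simplex in $\mathbb R^n$, $n\ge3$. Let $N$ be the least number of feasible points whose cuts bound the minimum of $f$ from below to within $\varepsilon\ge0$. Suppose that the global minimizers lie in the relative interior of the simplex. We show that a cutting angle method with $n$ extra evaluations per iteration finds and certifies an $\varepsilon$-minimizer with at most $CN^{\lfloor n/2\rfloor}+C_f$ evaluations. Here $C$ depends only on the simplex, and $C_f$ does not depend on $\varepsilon$. The case $\varepsilon=0$ is included whenever $N$ is finite. No algorithm, even a randomized one, has a smaller exponent, and the assumption on the minimizers cannot be dropped. Under the same assumption, we determine when the unmodified method terminates finitely. Finally, given $N$ and a positive lower estimate of the gap between the boundary values and the minimum, the lower bound alone can be computed with $O(N^2\log^{2n-2}N)$ evaluations.

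**AMS subject classifications (2020):** 90C26, 90C56, 68Q25.

**Keywords:** Global optimization; Sub-topical functions; Cutting angle method; Finite termination; Oracle complexity.

## 1 Introduction

The cutting angle method [2, 4] turns each evaluation of an objective function into a min-type minorant, called a cut. It evaluates next at a minimizer of the maximum of all cuts found so far. Daryaei and Yaghoobi [7] developed the method for the problem

$$f^*=\min_{x\in S}f(x),\qquad S=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n\frac{x_i}{a_i}=1\Big\},\tag{1}$$

where $a\in\mathbb R^n_{++}$ and $f$ is sub-topical [13]. They proved convergence and gave tests for finite termination. They did not estimate the number of evaluations or determine when the tests are eventually met.

A natural benchmark is the least number $N_\varepsilon(f)$ of cuts that prove the lower bound $f^*-\varepsilon$, when the cuts are placed with full knowledge of $f$. For univariate Lipschitz functions, Hansen, Jaumard and Lu [9] proved that Piyavskii's algorithm needs at most $4N_\varepsilon+1$ evaluations. Their comparison is *accuracy-free*: it involves $\varepsilon$ only through $N_\varepsilon$.

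In several variables, Bachoc, Cesari and Gerchinovitz [3] obtained a comparison up to a factor $\log(1/\varepsilon)$, and Zhao [14] removed that factor. These results concern norms. They require the slope of $f$ to stay strictly below the slope of the cuts, at least near the optimizers. Some such restriction is needed: for the maximum norm, two cuts may suffice while every algorithm needs of the order of $1/\varepsilon$ evaluations (Example 2). For sub-topical functions, however, the slope of the cuts is dictated by the class, and basic examples such as max-min functions attain it.

We show that Problem (1) admits an accuracy-free comparison with no restriction on the slope. Let $n\ge3$, and let $\gamma$ be the minimum of $f-f^*$ on the relative boundary of $S$. If $\gamma+\varepsilon>0$ and $N_\varepsilon(f)$ is finite, our method stops after at most

$$C\Big(N_\varepsilon(f)^{\lfloor n/2\rfloor}+(\gamma+\varepsilon)^{-(n-2)}\Big)$$

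evaluations, where $C$ depends only on $a$. It needs neither $N_\varepsilon(f)$ nor $\gamma$ as input. When $\gamma>0$, the second term is bounded independently of $\varepsilon$. On a triangle, the method is then optimal for each such $f$, up to a constant factor and this additive term. For every $n\ge 3$, both exponents are best possible.

The reason is geometric. Away from the boundary, a maximum of cuts is also a minimum of finitely many simplicial cones, so it has no long valleys. If the nearby cones form a tight cluster, then $n$ function values confine the search to the scale of the cluster, however small it is.

Section 2 collects notation and two known lemmas. Section 3 presents the method, proves the bound, and characterizes finite termination of the algorithm of [7]. Section 4 gives the lower bounds. Section 5 shows that for $n\ge6$ the optimal value is cheaper to obtain than a minimizer. Throughout, arithmetic is exact and only evaluations of $f$ at points of $S$ are counted.

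## 2 Preliminaries

Let $n\ge3$. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ for the maximum norm. Inequalities between vectors, including strict ones, hold in every coordinate.

An increasing function $f:\mathbb R^n\to\mathbb R$ is *sub-topical* if $f(x+t\mathbf 1)\le f(x)+t$ for $t\ge0$. It is *topical* if equality holds for all real $t$. Finite maxima and minima of topical functions are topical. Put

$$\rho=\Big(\sum_i\frac1{a_i}\Big)^{-1},\quad w_i=\frac{\rho}{a_i},\quad \sigma(x)=\sum_iw_ix_i,\quad \kappa=\max_i\frac1{w_i},\quad A=\max_ia_i,\quad d(v)=\max_iv_i .$$

Then $\sigma(\mathbf 1)=1$, $\kappa\ge n$ and $S=\{x\ge0:\sigma(x)=\rho\}$. Unless stated otherwise, constants depend only on $a$, and hence on $n$.

If $\sigma(v)\ge0$, then $d(v)\ge0$ and $w_iv_i\ge-d(v)$ for each $i$. Therefore

$$\|v\|\le\kappa\, d(v)\quad\text{whenever }\sigma(v)\ge0.\tag{2}$$

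For $x,p\in S$ we have $p\le x+d(p-x)\mathbf 1$ and $d(p-x)\ge 0$. So a sub-topical $f$ satisfies

$$f(x)\ge\varphi_p(x):=f(p)+\min_i(x_i-p_i).\tag{3}$$

The function $\varphi_p$ is the cut used in [7]. By (3), $f$ is $1$-Lipschitz on $S$. A topical function satisfies (3) on all of $\mathbb R^n$.

For a finite nonempty set $P\subset S$, let $h_P=\max_{p\in P}\varphi_p$. This function is topical, is at most $f$ on $S$, and equals $f$ on $P$.

**Definition 1.** For $\varepsilon\ge0$, let $N_\varepsilon(f)$ be the least size of a set $P\subset S$ with $\min_Sh_P\ge f^*-\varepsilon$, or $\infty$ if no finite set has this property. Let

$$\gamma(f)=\min\{f(x):x\in S,\ \min_ix_i=0\}-f^*.$$

A point $x\in S$ is an *$\varepsilon$-minimizer* if $f(x)\le f^*+\varepsilon$.

Thus $\gamma(f)>0$ exactly when all global minimizers lie in the relative interior of $S$. We can set the smallest coordinate of $x\in S$ to zero and restore feasibility by raising another coordinate by at most $\kappa\min_ix_i$. Hence

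$$f^*+\gamma(f)\le f(x)+\kappa\min_ix_i\qquad(x\in S).\tag{4}$$

**Remark 1.** A deterministic algorithm that returns an $\varepsilon$-minimizer of every sub-topical function makes at least $N_\varepsilon(f)-1$ evaluations on $f$. Indeed, let $P$ consist of the evaluated points and the output $\hat x$. The algorithm runs identically on $h_P$, so $f^*\le h_P(\hat x)\le\min_Sh_P+\varepsilon$.

**Example 1.** Let $f$ be topical, and suppose that $S$ is covered by $N$ orthants $\{x\ge q\}$ with $f(q)\ge f^*$. Then $N_0(f)\le N$.

To see this, replace each $q$ by its positive part, and discard it if $\sigma(q)>\rho$. For the remaining $q$, the point $p=q+(\rho-\sigma(q))\mathbf 1$ lies in $S$, and $\varphi_p(x)=f(q)+\min_i(x_i-q_i)\ge f^*$ for $x\ge q$.

In particular, $N_0(f)\le N$ for every max-min function $f(x)=\max_{j\le N}\min_{i\in I_j}(x_i+y^j_i)$.

**Definition 2.** Let $H=h_P$ and $c=\min_SH$. An *apex* of $H$ is a maximal element $z$ of $\{b\in\mathbb R^n:H(b)\le c\}$ that satisfies $\sigma(z)\le\rho$. The set of apexes is denoted by $Z(H)$.

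Apexes correspond to the local minima used to solve the cutting angle subproblem [4, 5].

**Lemma 1.** If $|P|\le N$, then $|Z(H)|\le CN^{\lfloor n/2\rfloor}$. Moreover, for each $i$, the $i$th coordinates of the apexes take at most $N$ values.

*Proof.* The set $D=\{H\le c\}$ is the complement of the union of the open orthants $\{b>q\}$, where $q=p-(f(p)-c)\mathbf 1$ and $p\in P$. If $z$ is maximal in $D$, then for each $i$ one of these points satisfies $q_i=z_i$ and $q_l<z_l$ for $l\ne i$. This proves the second assertion.

For $N$ points in general position, the number of maximal elements of $D$ (the maximal empty orthants) is $O(N^{\lfloor n/2\rfloor})$; see [6, 11]. The general case follows by moving each $q$ by less than a small $\delta$. The point $z-\delta\mathbf 1$ remains in the perturbed set, and every point of that set above it is at most $z+\delta\mathbf 1$. So the number of maximal elements does not decrease. □

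The next lemma is a standard property of the farthest-first ordering [8].

**Lemma 2.** Let $Z$ be a finite subset of a normed space. There are numbers $s(z)\in(0,\infty]$, $z\in Z$, with the following property. If $z,z'\in Z$ and $\eta=\|z-z'\|>0$, then some $z''\in Z$ satisfies

$$\|z''-z\|\le2\eta,\qquad \eta/4\le s(z'')\le3\eta/2.$$

*Proof.* List the points so that each is as far as possible from the set of its predecessors. Let $s$ be that distance, with $s=\infty$ for the first point. These numbers are nonincreasing. The points with $s\ge\eta/4$ form an initial segment, and every point of $Z$ is at distance less than $\eta/4$ from this segment. Its members nearest to $z$ and to $z'$ are distinct and at most $3\eta/2$ apart. Take the later of the two. □

## 3 Cutting angle method with probes

For $x\in S$ and $r>0$, define the *probes*

$$p^i(x,r)=x+2r(\mathbf e_i-w_i\mathbf 1),\qquad i=1,\dots,n.$$

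They satisfy $\sigma(p^i)=\rho$ and $\|p^i-x\|\le2r$. A *dyadic cube* is a half-open cube obtained from $[0,2A)^n$ by repeatedly halving all sides. The method below keeps the subproblem of [7] and uses dyadic cubes only to choose $r$.

**Algorithm 1: Cutting angle method with probes**

*Step 0.* Set $P=\{a_1\mathbf e_1,\dots,a_n\mathbf e_n\}$ and declare $[0,2A)^n$ active. The function $f$ is evaluated at each point that enters $P$.

*Step 1.* Find a minimizer $x$ of $h_P$ over $S$. If $\min_Pf-h_P(x)\le\varepsilon$, then stop and return a best point of $P$.

*Step 2.* Let $B$ be the active cube containing $x$, and let $r$ be its side. Add to $P$ the point $x$ and those probes $p^i(x,r)$ that lie in $S$.

*Step 3.* Deactivate $B$ and put $Y=\{y\in B\cap S:h_P(y)<\min_Pf\}$. If $Y\neq\emptyset$, let $r'$ be the largest of $r/2,r/4,\dots$ that does not exceed $\operatorname{diam}Y$, and activate the dyadic cubes of side $r'$ that meet $Y$. Go to Step 1.

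We say that $B$ is *processed at $x$*, and we call the newly activated cubes its *children*.

The algorithm is well defined. By induction, the active cubes are disjoint and cover $\{y\in S:h_P(y)<\min_Pf\}$, so the cube in Step 2 exists. The set $Y$ is relatively open in the convex set $B\cap S$ and does not contain $x$. Hence it has positive diameter if it is nonempty. Since $\operatorname{diam}Y\le2r'$, a cube has at most $3^n$ children. Finally, $h_P(x)\le f^*$ in Step 1, so the output is an $\varepsilon$-minimizer.

We first show that, away from the boundary, a maximum of cuts rises at full slope from its apexes.

**Lemma 3.** Let $H=h_P$ and $c=\min_SH$. If $y\in S$ and $\min_iy_i>H(y)-c$, then some $z\in Z(H)$ satisfies

$$H(y)\ge c+d(y-z)\ge c+\|y-z\|/\kappa.$$

*Proof.* Put $y^0=y-(H(y)-c)\mathbf 1$. Then $y^0>0$ and $H(y^0)=c$.

Let $b\ge y^0$ satisfy $H(b)\le c$. If $\sigma(b)>\rho$, then $\rho b/\sigma(b)$ lies in $S$ and is smaller than $b$ in every coordinate. The value of $H$ there is less than $c$, which is impossible. Thus $\sigma(b)\le\rho$.

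The set of such $b$ is therefore compact, and a maximizer $z$ of $\sigma$ on it is an apex. The inequality $z\ge y^0$ gives $d(y-z)\le H(y)-c$. Now apply (2) to $y-z$. □

The next lemma is the key step. Its error term is a distance between two apexes, which may be arbitrarily small compared with $r$.

**Lemma 4.** Let $H$ and $c$ be as in Lemma 3. Let $x\in S$ and $r>0$ satisfy $\min_ix_i>6r$ and $H(x)\le c+2r$. Then all probes $p^i=p^i(x,r)$ lie in $S$, and there are $z,z'\in Z(H)$ with $\eta:=\|z-z'\|\le10\kappa r$ such that the following holds. If $h$ is topical and $h(p^i)\ge H(p^i)$ for all $i$, then

$$h(y)\ge c-\eta+\|y-z\|/\kappa\qquad\text{for all }y\in S\text{ with }\|y-x\|\le r.\tag{5}$$

*Proof.* Every coordinate of $p^i$ exceeds $4r$, and $H(p^i)\le c+4r$. By Lemma 3, there are apexes $z^i$ with

$$H(p^i)\ge c+p^i_i-z^i_i,\qquad\|p^i-z^i\|\le4\kappa r.$$

Let $z=z^1$, and let $z'$ be one of the $z^i$ farthest from $z$. Then $\eta\le(8\kappa+4)r\le10\kappa r$.

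If $\|y-x\|\le r$, then $y_i-x_i-2r\le y_l-x_l$ for all $l$. So the minimum of $y_l-p^i_l$ over $l$ is attained at $l=i$. Applying (3) to $h$, we obtain

$$h(y)\ge h(p^i)+y_i-p^i_i\ge c+y_i-z^i_i\ge c-\eta+y_i-z_i.$$

Take the maximum over $i$ and use (2). □

We can now prove the main result. The counting follows the usual analysis of compressed quadtrees [10].

**Theorem 1.** Let $f$ be sub-topical, and let $\varepsilon\ge0$ satisfy $\gamma(f)+\varepsilon>0$ and $N_\varepsilon(f)<\infty$. Then Algorithm 1 stops after at most

$$C\Big(N_\varepsilon(f)^{\lfloor n/2\rfloor}+(\gamma(f)+\varepsilon)^{-(n-2)}\Big)$$

evaluations, where $C$ depends only on $a$.

*Proof.* Fix a set $P^*$ attaining $N_\varepsilon(f)$. Put $H=h_{P^*}$, $c=\min_SH$, $Z=Z(H)$ and $\gamma=\gamma(f)$. Then $f^*\le c+\varepsilon$. Write $h$ for the current function $h_P$, which only increases during the run. The processed cubes form a tree, and we bound its size.

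Suppose that a cube $B$ of side $r$ is processed at $x$, and that a child of $B$ is later processed at $x'$. When $x'$ is selected,

$$f(x)-r\le h(x')\le f^*\qquad\text{and}\qquad h(x')<f(x)-\varepsilon.$$

Consequently,

$$r>\varepsilon,\qquad f(x)\le f^*+r,\qquad H(x)\le c+2r.\tag{6}$$

Now suppose that $B$ has a processed grandchild. Say that $B$ has *type 1* if $\min_ix_i\le6r$. Otherwise Lemma 4 provides $z,z',\eta$ for the pair $(x,r)$. In that case $B$ has *type 2* if $\eta>\varepsilon$, and *type 3* if $\eta\le\varepsilon$.

*Cubes of type 1.* By (4) and (6), such a cube has $r\ge(\gamma+\varepsilon)/(6\kappa+2)$. For a given side $r$, there are $O(r^{-(n-2)})$ dyadic cubes containing a point of $S$ with a coordinate at most $6r$. Since $n\ge3$, summing over $r$ gives $O((\gamma+\varepsilon)^{-(n-2)})$ cubes.

*The change of scale.* Let $B$ have type 2 or 3, and put $t=\eta+\varepsilon$. Let $B''$ be any processed grandchild of $B$, let $r''$ be its side, and let $B'$ be its parent. Suppose that $B'$ and $B''$ are processed at $x'$ and $x''$.

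Once $B$ has been processed, $h(p^i)=f(p^i)\ge H(p^i)$ for all $i$. So (5) holds on $B\cap S$ from then on. Each of $x',x''$ has $h$-value at most $f^*\le c+\varepsilon$ when it is selected. Hence

$$\|x'-z\|\le\kappa t,\qquad\|x''-z\|\le\kappa t.\tag{7}$$

The cut at $x'$ is present when $x''$ is selected, so $f(x')\le c+\varepsilon+2\kappa t$.

Every point $y$ of the set $Y$ formed for $B'$ satisfies $h(y)<f(x')$. By (5), it also satisfies $\|y-z\|<\kappa(2\kappa+1)t$. Therefore

$$r''\le\operatorname{diam}Y\le5\kappa^2t.\tag{8}$$

*Cubes of type 2.* Here $r''\le10\kappa^2\eta$ by (8), while $r\ge\eta/(10\kappa)$. Choose a dyadic cube $Q$ with $B''\subseteq Q\subseteq B$ whose side lies in $[\eta/(10\kappa),\,10\kappa^2\eta]$.

Apply Lemma 2 to $z,z'\in Z$ to obtain $z''$. The side of $Q$ is within a constant factor of $s(z'')$. By (7), the distance from $Q$ to $z''$ is $O(s(z''))$. Each point of $Z$ admits only $O(1)$ dyadic cubes with these two properties, so there are $O(|Z|)$ possible cubes $Q$.

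A processed cube containing $Q$ is $B''$ or an ancestor of $B''$. Thus $B$ is one of the three smallest processed cubes containing $Q$. It follows that there are $O(|Z|)$ cubes of type 2.

*The remaining cubes.* By (8), every processed grandchild of a cube of type 3 has side at most $10\kappa^2\varepsilon$. Sides are at least halved in each generation. By (6), a cube of side at most $\varepsilon$ has no processed child. So the subtree below a cube of type 3 has bounded depth, and hence bounded size. The same is true below a cube with no processed grandchild.

Delete the cubes of types 1 and 2 from the tree. Each remaining component has bounded size, and its top vertex is the root or a child of a deleted cube. The number of iterations is therefore

$$O\big(1+|Z|+(\gamma+\varepsilon)^{-(n-2)}\big).$$

Each iteration uses at most $n+1$ evaluations, and Lemma 1 completes the proof. □

**Remark 2.** For $n=3$ and $\gamma(f)>0$, the bound is at most $C(N_\varepsilon(f)+1/\gamma(f))$. By Remark 1, it is optimal for each such $f$, up to the constant factor and the additive term.

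For any $n$, the proof gives a bound linear in the number of apexes of any $h_P$ with $\min_Sh_P\ge f^*-\varepsilon$, apart from the boundary term. Also, by (6), a cube with a processed child has side $r>\varepsilon$ and contains an $r$-minimizer. So Algorithm 1 retains a packing bound of the kind proved in [3].

We next consider the unmodified method, Algorithm 3 of [7]. It starts from the vertices of $S$ and evaluates $f$ only at a minimizer $x^k$ of the current function $h$. Its two stopping tests together are equivalent to $f(x^k)=h(x^k)$.

**Theorem 2.** Let $f$ be sub-topical with $\gamma(f)>0$. The following are equivalent, for any choice of minimizers in the subproblems.

(i) Algorithm 3 of [7] terminates finitely.

(ii) $N_0(f)<\infty$.

(iii) Each global minimizer $x^*$ has a neighborhood in $S$ on which $f(x)=f^*+\max_i(x_i-x_i^*)$.

*Proof.* At termination $\min_Sh=f^*$, so (i) implies (ii).

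Assume (ii), and take $H=h_P$ with $\min_SH=f^*$. Since $x^*>0$, Lemma 3 applies to all $y\in S$ near $x^*$. It gives an apex $z$ with $f(y)\ge f^*+d(y-z)$ and $\|y-z\|\le\kappa(f(y)-f^*)$. There are finitely many apexes, so $z=x^*$ when $y$ is close enough to $x^*$. The reverse inequality $f(y)\le f^*+d(y-x^*)$ follows from (3). This proves (iii).

Assume (iii), and suppose that the run is infinite. The iterates are distinct, since a repeated point would stop the algorithm. For $j<k$ we have

$$f(x^j)-\|x^j-x^k\|\le\varphi_{x^j}(x^k)\le f^*.\tag{9}$$

Pass to a subsequence converging to some $x^*$. By (9), $x^*$ is a global minimizer. Put $v^k=x^k-x^*$, and pass to a further subsequence on which $v^k/\|v^k\|\to v$. Then $d(v)>0$ by (2). Let $I=\{l:v_l=d(v)\}$.

Fix $j$ so large that (iii) applies to $x^j$ and $v^j_l<d(v^j)$ for $l\notin I$. Then

$$\varphi_{x^j}(x^k)=f^*+\min_l\big(d(v^j)-v^j_l+v^k_l\big).$$

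For large $k$, the terms with $l\in I$ are positive because $v^k_l>0$. The other terms are positive because $v^k\to0$. This contradicts (9). □

## 4 Lower bounds

We now show that neither exponent in Theorem 1 can be lowered. An algorithm, possibly randomized, *solves* a class if it returns an $\varepsilon$-minimizer of each member with probability at least $2/3$.

**Theorem 3.** There is $c_0>0$, depending only on $a$, with the following properties.

(i) Let $N\ge3n$ and $0\le\varepsilon\le c_0/N$. Solving the class of topical $f$ with $N_0(f)\le N$ and $\gamma(f)\ge\rho/(2\kappa)$ requires at least $c_0N^{\lfloor n/2\rfloor}-1$ evaluations in the worst case.

(ii) Let $\varepsilon>0$. Solving the class of topical $f$ with $N_\varepsilon(f)=1$ and $\gamma(f)=0$ requires at least $c_0\varepsilon^{-(n-2)}-1$ evaluations in the worst case.

*Proof.* Suppose that $U_1,\dots,U_J\subset S$ are disjoint, that $f_j=f_0$ on $S\setminus U_j$, and that $U_j$ contains every $\varepsilon$-minimizer of $f_j$. Fix the random choices of an algorithm limited to $k$ evaluations, and run it on $f_0$. Its queries and output meet at most $k+1$ of the sets. It fails on every $f_j$ whose set is missed. Averaging shows that solving $\{f_1,\dots,f_J\}$ requires

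$$k\ge 2J/3-1.\tag{10}$$

(i) We use the product of planar staircases, the standard extremal configuration for Lemma 1. Put

$$m=\lfloor n/2\rfloor,\qquad L=\lfloor(N-1)/m\rfloor-1\ge N/(2m),\qquad\mu=\rho/(2AL).$$

For $\xi\in\{0,\dots,L-1\}^m$, define

$$z^\xi=\rho\mathbf 1+\mu\sum_{i=1}^m\xi_i(a_i\mathbf e_i-a_{m+i}\mathbf e_{m+i}).$$

These points lie in $S$ and have all coordinates at least $\rho/2$. With $\delta=\mu\min_ia_i/(2\kappa)$, they are at least $2\kappa\delta$ apart. We choose $c_0$ so small that $\varepsilon<\delta$. Consider the topical functions

$$G(x)=\min_\xi d(x-z^\xi),\quad f_0(x)=\max\{G(x),\ \delta+\sigma(x)-\rho\},\quad f_\xi(x)=\min\{f_0(x),\ d(x-z^\xi)\}.$$

We have $f_\xi\ge G$ and $f_\xi(z^\xi)=0$. By (2), $f_\xi^*=0$ and $\gamma(f_\xi)\ge\rho/(2\kappa)$. The sets $U_\xi=\{x\in S:d(x-z^\xi)<\delta\}$ are disjoint and have the properties needed for (10), with $J=L^m$.

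It remains to prove that $N_0(f_\xi)\le N$. For $0\le s<L$, put $\alpha_{i,s}=\rho+\mu sa_i$ and $\beta_{i,s}=\rho-\mu sa_{m+i}$. Put also $\alpha_{i,-1}=\beta_{i,L}=0$. Consider the points

$$q^{i,s}=\alpha_{i,s-1}\mathbf e_i+\beta_{i,s}\mathbf e_{m+i},\qquad1\le i\le m,\quad0\le s\le L,$$

together with $\rho\mathbf e_n$ if $n$ is odd. There are at most $N$ of them. None is strictly below any $z^\xi$, so $f_\xi\ge G\ge0$ at each of them.

Suppose that $x\in S$ dominates none of these points. For each $i\le m$, let $s$ be the largest index in $\{0,\dots,L\}$ with $x_i\ge\alpha_{i,s-1}$. Then $x_{m+i}<\beta_{i,s}$, which forces $s<L$ and hence $x_i<\alpha_{i,s}$. If $n$ is odd, then also $x_n<\rho$. Thus $x$ is strictly below one of the points $z^\xi$, contradicting $\sigma(x)=\rho$. Example 1 now gives $N_0(f_\xi)\le N$.

(ii) For $z\in S$ with $z_1=0$, put

$$f_0(x)=\max\{x_1,\ 3\varepsilon+\sigma(x)-\rho\},\qquad f_z(x)=\min\{f_0(x),\ \varepsilon+d(x-z)\}.$$

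Then $f_z(x)\ge x_1$, $f_z^*=f_z(z)=\varepsilon$ and $\gamma(f_z)=0$. The cut at $a_1\mathbf e_1$ is at least $x_1\ge0$ on $S$, so $N_\varepsilon(f_z)=1$.

The set $U_z=\{x\in S:d(x-z)<2\varepsilon\}$ contains all $\varepsilon$-minimizers of $f_z$, and $f_z=f_0$ on the rest of $S$. The facet $z_1=0$ contains $\Omega(\varepsilon^{-(n-2)})$ points that are at least $4\kappa\varepsilon$ apart. Their sets $U_z$ are disjoint by (2), so (10) applies. □

The following example shows that Theorem 1 has no counterpart for the maximum norm, even when the minimizers are far from the boundary.

**Example 2.** Let $\varepsilon>0$ be small, and let $z=(z_1,0)$ with $|z_1|\le1$. On $[-2,2]^2$, consider the $1$-Lipschitz function

$$f_z(x)=\min\big\{\max\{|x_1|-1,\ |x_2|,\ 3\varepsilon\},\ \varepsilon+\|x-z\|\big\}.$$

Its minimum is $\varepsilon$, and its boundary values are at least $1$. The two Lipschitz cuts $f_z(p)-\|x-p\|$ at $p=(0,\pm2)$ prove the lower bound $0$. Nevertheless, (10) applies to the sets $\{\|x-z\|<2\varepsilon\}$ and shows that $\Omega(1/\varepsilon)$ evaluations are needed to find an $\varepsilon$-minimizer.

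## 5 Computing the optimal value

The functions in Theorem 3(i) hide the location of their minimizer. We now show that the lower bound alone can be matched exactly with a nearly quadratic number of evaluations, in every fixed dimension.

Fix $N\ge2$ and $\gamma_0>0$, and assume that $\gamma(f)\ge\gamma_0$. In this section, constants may also depend on $\gamma_0$. Put

$$\theta=\gamma_0/(5\kappa),\qquad S'=\{x\in S:\min_ix_i\ge4\theta\}.$$

To make one cut serve many probes, we use dyadic rounding. This device is familiar from learning unions of boxes [12] and from certificate bounds for database joins [1].

Let $W\subset S$ be a finite set of points with all coordinates at least $\theta$. List the numbers $p_l-p_i$, for $p\in W$ and all $l,i$, as $t_0<\dots<t_{M-1}$. Put $\ell=\lceil\log_2M\rceil$. For $0\le k\le\ell$, define

$$[t_j]_k=\max\big\{t_{2^k\lfloor j/2^k\rfloor},\ \theta\lfloor t_j/\theta\rfloor\big\}\in(t_j-\theta,\,t_j].$$

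The *cloud* of $p\in W$ consists of all $p'$ with $\sigma(p')=\rho$ such that, for some $i$ and some $k_l\in\{0,\dots,\ell\}$,

$$p'_l-p'_i=[p_l-p_i]_{k_l}\qquad(l\ne i).$$

A cloud has at most $n(\ell+1)^{n-1}$ points. They lie in $S$, because $p'\ge p-\theta\mathbf 1$. Finally, put

$$K(W)=nN\lceil\ell+3+2A/\theta\rceil^{n-1}.$$

**Lemma 5.** Let $H=h_{P^*}$ with $|P^*|\le N$. There is a set $T$ with $|T|\le K(W)$ such that the cloud of each $p\in W$ contains a point $p'\in T$ with $\varphi_{p'}(p)\ge H(p)$.

*Proof.* Every final segment of $\{0,\dots,2^\ell-1\}$ is a union of at most $\ell+1$ dyadic intervals. Also, $|t_j|\le A$. So for each real $\tau$ there is a set $T(\tau)\subset[\tau,\infty)$ of at most $\ell+3+2A/\theta$ numbers such that every $t_j\ge\tau$ has a rounding $[t_j]_k\in T(\tau)$.

Let $T$ consist of the points $p'$ with $\sigma(p')=\rho$ such that, for some $q\in P^*$ and some $i$, we have $p'_l-p'_i\in T(q_l-q_i)$ for all $l\ne i$. Then $|T|\le K(W)$.

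Given $p\in W$, choose $q\in P^*$ with $H(p)=\varphi_q(p)$, and choose $i$ minimizing $p_i-q_i$. The cloud of $p$ contains a point $p'\in T$ with

$$q_l-q_i\le p'_l-p'_i\le p_l-p_i\qquad(l\ne i).$$

The minima defining $\varphi_q(p')$ and $\varphi_{p'}(p)$ are both attained at $i$. Hence

$$\varphi_{p'}(p)=f(p')+p_i-p'_i\ge\varphi_q(p')+p_i-p'_i=H(p).\qquad\square$$

Consider a sequence of steps, each of which adds to $P$ the clouds of some points of $W$. Call a step a *miss* if one of these points satisfies $h_P(p)<H(p)$ at the start of the step. Each miss adds a new element of $T$ to $P$. So among $K(W)+1$ steps, at least one is not a miss.

Below, an *$r$-net* of a set is a maximal $r$-separated subset, and $h$ denotes the current function $h_P$.

**Algorithm 2: Matching the best bound from $N$ cuts**

*Initialization.* Let $P$ be a $\theta$-net of $S$. Perform the following round $3nN$ times, and then return $\min_Sh$.

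*Step 1.* Let $h_0=h$ and $\lambda_0=\min_Sh_0$. For each apex of $h_0$, choose a nearest point of $S'$. Let $V$ be the set of chosen points.

*Step 2.* Repeat $K(V)+1$ times: choose a minimizer of $h$ over $V$, and add its cloud, relative to $V$, to $P$. Then put $\Delta=\min_Vh-\lambda_0$. If $\Delta=0$, end the round.

*Step 3.* Put $r=\Delta/(60\kappa^2)$. Let $X$ be an $r$-net of $\{y\in S':\operatorname{dist}(y,V)\le2\kappa\Delta\}$. Let $W$ consist of $X$ and those probes $p^i(x,r)$, $x\in X$, whose coordinates are all at least $\theta$.

*Step 4.* Repeat $K(W)+1$ times: choose a minimizer $y$ of $h$ over $S$ and a point $x\in X$ nearest to $y$. Add to $P$ the clouds, relative to $W$, of $x$ and of its probes in $W$.

**Theorem 4.** Let $f$ be sub-topical with $\gamma(f)\ge\gamma_0>0$, and let $N\ge2$. Algorithm 2 makes at most $CN^2(\log N)^{2n-2}$ evaluations, where $C$ depends only on $a$ and $\gamma_0$. Its output $\lambda$ satisfies

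$$\min_Sh_{P^*}\le\lambda\le f^*\qquad\text{for every }P^*\subset S\text{ with }1\le |P^*|\le N.$$

In particular, $\lambda=f^*$ if $N_0(f)\le N$.

*Proof.* After the initialization, $f-2\theta\le h\le f$ on $S$. Suppose that $y\in S$ and $h_0(y)\le f^*$. Then $y\in S'$ by (4), and $h_0(y)-\lambda_0\le2\theta$. So Lemma 3 applies to $h_0$ at $y$. It shows that $V\ne\emptyset$ and that

$$\operatorname{dist}(y,V)\le2\kappa\,(h_0(y)-\lambda_0).\tag{11}$$

Fix $H=h_{P^*}$ and $c=\min_SH$. Consider a round at whose end $\min_Sh<c$. Let $g$ and $g'$ be the values of $c-\min_Sh$ at its start and at its end.

*Step 2 determines $g$ up to a constant factor.* One repetition in Step 2 is not a miss. At that repetition $\min_Vh\ge c$, so $\Delta\ge g$. After Step 2, some $y\in S$ still has $h(y)<c$. By (11), some $v\in V$ is within $2\kappa g$ of $y$, and then $h(v)\le c+2\kappa g$. Therefore

$$g\le\Delta\le3\kappa g,\qquad r\le\frac{g}{20\kappa}\le\frac{\theta}{10\kappa}.$$

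In particular, every $x\in X$ satisfies $\min_ix_i>6r$, and all its probes belong to $W$.

*Step 4 reduces the gap to a distance between apexes.* Consider the start of a repetition in Step 4 that is not a miss. Since $h_0(y)\le h(y)<c$, we have $y\in S'$ and, by (11), $\operatorname{dist}(y,V)\le2\kappa\Delta$. So $\|y-x\|\le r$, and $H(x)\le h(x)<c+r$. Moreover, $h\ge H$ at the probes of $x$.

Lemma 4 gives $h(y)\ge c-\eta$, where $\eta\le10\kappa r$ is a distance between two apexes of $H$. As $y$ minimizes $h$,

$$0<g'\le\eta\le g/2.\tag{12}$$

*The number of rounds.* By (12), the numbers $\eta$ from successive rounds of this kind decrease by a factor of at least two. Each is a difference between the $i$th coordinates of two apexes of $H$, for some $i$.

By Lemma 1, these coordinates form a set of at most $N$ real numbers for each $i$. Lemma 2 places all positive differences within such a set in at most $N-1$ intervals of the form $[2s/3,\,4s]$. Each interval contains at most three of the numbers $\eta$. So at most $3n(N-1)$ rounds end with $\min_Sh<c$, and the output is at least $c$.

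*The cost.* If a round starts with $|P|=k$, then $|V|$ and $|W|$ are $O(k^n)$. The round therefore uses $O(N(\log k)^{2n-2})$ evaluations. There are $3nN$ rounds. For a sufficiently large $C$, induction over the rounds gives $|P|\le CN^2(\log N)^{2n-2}$ throughout. □

**Remark 3.** Consider the sub-topical functions with $N_0(f)\le N$ and $\gamma(f)\ge\rho/(2\kappa)$. By Theorems 1 and 3, finding a global minimizer in this class takes $\Theta(N^{\lfloor n/2\rfloor})$ evaluations in the worst case. By Theorem 4, the exact optimal value takes at most $N^{2+o(1)}$. The two tasks thus have different complexities for every $n\ge6$.

## 6 Conclusion

For sub-topical functions whose minimizers avoid the boundary of the simplex, the cost of global minimization is controlled by the smallest sufficient set of cuts, uniformly in the accuracy. Up to an additive term independent of the accuracy, the dependence is linear on a triangle and has the sharp exponent $\lfloor n/2\rfloor$ in general. For these functions, exact finite termination occurs whenever finitely many cuts can prove optimality.

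Our constants grow rapidly with $n$, and we have not bounded the arithmetic work between evaluations. Two questions remain open: whether the unmodified method of [7] satisfies the bound of Theorem 1, and whether the exponent $2$ in Theorem 4 can be lowered to $1$.

## References

[1] Abo Khamis, M., Ngo, H.Q., Ré, C. and Rudra, A. *Joins via geometric resolutions: Worst case and beyond*, ACM Trans. Database Syst. 41(4) (2016), Article 22.

[2] Andramonov, M.Y., Rubinov, A.M. and Glover, B.M. *Cutting angle methods in global optimization*, Appl. Math. Lett. 12(3) (1999), 95–100.

[3] Bachoc, F., Cesari, T. and Gerchinovitz, S. *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, Adv. Neural Inf. Process. Syst. 34 (2021), arXiv:2102.01977.

[4] Bagirov, A.M. and Rubinov, A.M. *Global minimization of increasing positively homogeneous functions over the unit simplex*, Ann. Oper. Res. 98 (2000), 171–187.

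[5] Beliakov, G. *Geometry and combinatorics of the cutting angle method*, Optimization 52 (2003), 379–394.

[6] Boissonnat, J.-D., Sharir, M., Tagansky, B. and Yvinec, M. *Voronoi diagrams in higher dimensions under certain polyhedral distance functions*, Discrete Comput. Geom. 19 (1998), 485–519.

[7] Daryaei, M.H. and Yaghoobi, M.A. *Minimization of sub-topical functions over a simplex*, Iran. J. Numer. Anal. Optim. 14(1) (2024), 200–218.

[8] Gonzalez, T.F. *Clustering to minimize the maximum intercluster distance*, Theoret. Comput. Sci. 38 (1985), 293–306.

[9] Hansen, P., Jaumard, B. and Lu, S.-H. *On the number of iterations of Piyavskii's global optimization algorithm*, Math. Oper. Res. 16(2) (1991), 334–350.

[10] Har-Peled, S. *Geometric approximation algorithms*, American Mathematical Society, Providence, 2011.

[11] Kaplan, H., Rubin, N., Sharir, M. and Verbin, E. *Efficient colored orthogonal range counting*, SIAM J. Comput. 38(3) (2008), 982–1011.

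[12] Maass, W. and Warmuth, M.K. *Efficient learning with virtual threshold gates*, Inform. and Comput. 141 (1998), 66–83.

[13] Rubinov, A.M. and Singer, I. *Topical and sub-topical functions, downward sets and abstract convexity*, Optimization 50 (2001), 307–351.

[14] Zhao, R. *The instance-dependent price of certified Lipschitz optimization*, arXiv:2612.00986 (2026).
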